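\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Relative investors with price impact in factor markets]{Existence and uniqueness of Nash equilibria for relative investors with price impact in factor markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ investors who compare their wealth with that of their competitors and whose average position enters the drift of the stocks linearly. For constant market coefficients, B\"auerle and G\"oll found the only equilibrium in constant strategies. We remove both restrictions. For CARA investors we prove existence and uniqueness among all BMO strategies in incomplete factor markets with stochastic cross-impact. The only conditions on the size of the impact are a uniform version of theirs, so neither the interaction nor the horizon has to be small. In their model with the Brownian filtration, we show that no equilibrium exists at any other value of the impact. We also find thresholds for uniqueness in two larger classes of strategies, and we treat CRRA investors in a smaller parameter range.
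\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} Portfolio game; Price impact; Relative performance; Stochastic factor; Quadratic BSDE

\noindent\textsc{JEL subject classifications:} C61, C73, G11}

\section{Introduction}

This paper is concerned with the set of all Nash equilibria of the portfolio game introduced by B\"auerle and G\"oll \cite{BG}. Its $n$ players are linked in two ways. Each of them evaluates her wealth against the wealth of the others, and their average position shifts the expected return of the stock. For CARA investors, \cite[Theorem 3.3]{BG} identifies two values $0<\alpha_0<\alpha_{\max}$ of the impact parameter $\alpha$. If $\alpha<\alpha_{\max}$ and $\alpha\ne\alpha_0$, there is exactly one equilibrium in constant strategies, and at $\alpha_0$ there is none. This leaves open whether non-constant equilibria exist and what happens when the market coefficients are random.

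Two lines of research meet in this model. One deals with relative performance, see \cite{ET} and \cite{LZ}. Without price impact, equilibria are known in general semimartingale markets \cite{BG0} and in incomplete It\^o markets \cite{HZ}. A correspondence between equilibria and (forward-)backward stochastic differential equations (BSDEs) appears in \cite{FR} and \cite{FZ}. Moreover, \cite{FR} shows that the quadratic systems arising in such games need not be solvable.

The other line deals with investors whose positions affect returns, as in \cite{CC} and \cite{KK} for a single large trader. The constant equilibria of \cite{BG} are extended to several stocks in \cite{Go}. The closest work with random coefficients is \cite{HSZ}. There, every player trades her own stock, whose drift depends on the average position, and the $n$-player system is solved under a smallness condition. In \cite{Zh}, smallness is removed for the mean field limit without common noise. These two papers allow non-Markovian data and liabilities but have no relative concerns, so their models and ours do not contain each other. The global theory of Markovian quadratic systems in \cite{XZ} and \cite{Ja} combines one-sided bounds on the generator with a triangular structure going back to \cite{BF}. We do not have such a structure at our disposal for heterogeneous investors.

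Our results are the following.
\begin{itemize}
\item[(i)] The CARA game has exactly one equilibrium among all BMO strategies (Theorem \ref{thm:main}). Drift, volatility and the cross-impact matrix may depend on a Markov factor, the market may be incomplete, and the filtration may contain arbitrary further information. The result holds for every horizon and on both sides of the critical impact.
\item[(ii)] In the model of \cite{BG} with the Brownian filtration, there is no equilibrium at all if $\alpha=\alpha_0$ or $\alpha>\alpha_{\max}$ (Theorem \ref{thm:crit}). With (i), this determines the equilibria for every real $\alpha$.
\item[(iii)] For negative impact, uniqueness holds among all pathwise square-integrable strategies. In the class (D) of \cite{HIM} it holds below a second critical value $\alpha_1\in(0,\alpha_0)$. The first threshold is sharp, and so is the second one if the risk tolerances are equal (Section \ref{sec:large}).
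\end{itemize}
The key to (i) is the identity \eqref{eq:key}. It provides one weighted average of the agents' certainty equivalents which can be bounded from above for all impact matrices under consideration. The weights are computed from the critical impact and do not depend on the actual one.

Section \ref{sec:market} describes the market. Section \ref{sec:cara} contains (i) and (ii), and Section \ref{sec:large} contains (iii). In Section \ref{sec:crra} we prove a counterpart of (i) for power utility.

\section{Price impact market with a stochastic factor}\label{sec:market}

We work on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\PP)$ under the usual conditions, with an $m$-dimensional $(\mathcal F_t)$-Brownian motion $W$. The filtration may be larger than that of $W$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\cE$ for the stochastic exponential. The constant $C$ may change from line to line.

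The factor $F$ is a continuous $\R^k$-valued $(\mathcal F_t)$-Markov process with a jointly Borel transition function $P_{t,s}$. We assume the following smoothing property.

\medskip\noindent
\textbf{(F)} There are $K<\infty$ and a jointly Borel function $\Lambda_{t,s}(x,x')\in\R^m$ with
\[
\int\Lambda_{t,s}(x,x')P_{t,s}(x,\dx x')=0,\qquad \int|\Lambda_{t,s}(x,x')|^2P_{t,s}(x,\dx x')\le\frac K{s-t}
\]
such that, for bounded Borel $h$ and $D_{t,s}h(x):=\int h(x')\Lambda_{t,s}(x,x')P_{t,s}(x,\dx x')$,
\begin{equation}\label{eq:F}
\E_t[h(F_s)]=\E_0[h(F_s)]+\int_0^tD_{r,s}h(F_r)\cdot\dx W_r,\qquad t\le s.
\end{equation}

\begin{example}
A constant factor satisfies (F) with $\Lambda=0$. In the next two cases $D_{t,s}h=\gamma^\top\nabla P_{t,s}h$. Then \eqref{eq:F} is It\^o's formula for smooth compactly supported $h$, and it extends by a monotone class argument.

a) Let $\dx F=b(F)\dx t+\gamma(F)\dx W$, where $b,\gamma$ are smooth with bounded derivatives and $\gamma\gamma^\top$ is bounded and uniformly positive definite. The Bismut--Elworthy--Li formula \cite{EL} states that $\gamma^\top\nabla P_{t,s}h(x)=\E[h(F^{t,x}_s)\Xi]$ for a centered weight $\Xi$ with $\E|\Xi|^2\le K/(s-t)$. Take $\Lambda=\E[\Xi\,|F_s^{t,x}=x']$.

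b) Let $\dx F=(b+BF)\dx t+\gamma\,\dx W$ with constant coefficients, where $\gamma$ may be degenerate. Put $\tau=s-t$ and $\Sigma=\int_0^\tau e^{rB}\gamma\gamma^\top e^{rB^\top}\dx r$. The components of $g(r)=\gamma^\top e^{r\tau B^\top}\xi$ solve a linear ODE of order $k$ whose coefficients stay in a compact set for $\tau\le T$. By compactness, $|g(1)|^2\le C\int_0^1|g|^2\dx r$, that is, $e^{\tau B}\gamma\gamma^\top e^{\tau B^\top}\le C\Sigma/\tau$. Gaussian integration by parts gives (F) with $\Lambda=\gamma^\top e^{\tau B^\top}\Sigma^+(x'-\E F_s^{t,x})$, where $\Sigma^+$ is the pseudo-inverse.
\end{example}

There are $n\ge2$ agents, a bond with price $1$, and $d\le m$ stocks with return vector
\[
\big(\mu(t,F_t)+\alpha(t,F_t)\bar\pi_t\big)\dx t+\sigma(t,F_t)\dx W_t,\qquad \bar\pi=\frac1n\sum_{i=1}^n\pi^i .
\]
The functions $\mu\in\R^d$, $\sigma\in\R^{d\times m}$ and $\alpha=\alpha^\top\in\R^{d\times d}$ are bounded and Borel, and $\sigma\sigma^\top$ is uniformly positive definite. We usually omit the argument $(t,F_t)$. By the \emph{constant model} we mean the setting of \cite{BG}: $d=m=1$, and $\mu>0$, $\sigma>0$, $\alpha\in\R$ are constants. Set
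\[
\sigma^+=\sigma^\top(\sigma\sigma^\top)^{-1},\qquad\Pi=\sigma^+\sigma,\qquad\lambda_0=\sigma^+\mu,\qquad A=\tfrac1n\sigma^+\alpha(\sigma^+)^\top .
\]
Then $\Pi$ is the orthogonal projection onto the range of $\sigma^\top$, and $A=\Pi A\Pi$ is symmetric. In the constant model, $A=\alpha/(n\sigma^2)$.

Let $\cA$ be the set of progressively measurable $\R^d$-valued processes $\pi^i$ with $\int_0^T|\pi^i_t|^2\dx t<\infty$ a.s. Let $\cA_{\rm BMO}$ consist of those for which $\E_\tau\int_\tau^T|\pi^i_t|^2\dx t$ is bounded uniformly in the stopping time $\tau$. Strategies which agree $\dx t\otimes\PP$-a.e.\ are identified.

\begin{remark}
The game in \cite{BG} is formulated on $\cA$. For $\alpha\ge0$ this set contains doubling strategies, so some restriction has to be understood, see Proposition \ref{prop:sharp} a). We use the BMO condition, which is customary for such games \cite{FR,FZ,HSZ}, without any bound on the norm.
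\end{remark}

\section{Equilibria under CARA utility}\label{sec:cara}

In this section $\pi^i$ is the vector of amounts held by agent $i$, so that $\dx X^i=\pi^i\cdot((\mu+\alpha\bar\pi)\dx t+\sigma\dx W)$ with $X^i_0\in\R$. Given $\delta_i>0$ and $\theta_i\in[0,1]$, she maximizes
\[
\E\Big[-\exp\Big(-\frac1{\delta_i}\Big(X_T^i-\frac{\theta_i}n\sum_{j\ne i}X_T^j\Big)\Big)\Big].
\]
Let $\hat\theta=\sum_j\frac{\theta_j}{n+\theta_j}<1$ and $\rho_i=\frac n{(n+\theta_i)(1-\hat\theta)}\ge1$. For all vectors $x^1,\dots,x^n$,
\begin{equation}\label{eq:rho}
\sum_i\rho_i\Big(x^i-\frac{\theta_i}n\sum_{j\ne i}x^j\Big)=\sum_ix^i .
\end{equation}
As in \cite{BG}, we use the relative positions $\varphi^i=\pi^i-\frac{\theta_i}n\sum_{j\ne i}\pi^j$. Put
\[
u^i=\frac{\sigma^\top\varphi^i}{\delta_i},\qquad \lambda=\sigma^+(\mu+\alpha\bar\pi)=\lambda_0+A\sum_j\rho_j\delta_ju^j,\qquad b^i=u^i\cdot\lambda .
\]
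Profiles $\pi$ correspond one-to-one to vectors $u^1,\dots,u^n$ in the range of $\Pi$, through
\begin{equation}\label{eq:back}
\varphi^i=\delta_i(\sigma^+)^\top u^i,\qquad\pi^i=\frac n{n+\theta_i}\Big(\varphi^i+\frac{\theta_i}n\sum_j\rho_j\varphi^j\Big).
\end{equation}
The problem of agent $i$ is to minimize $\E[e^{-R^i_T}]$, where
\begin{equation}\label{eq:R}
R_t^i=R^i_t(\pi)=\int_0^tb^i(\pi_s)\dx s+\int_0^tu^i(\pi_s)\cdot\dx W_s .
\end{equation}

\begin{definition}
A profile $\pi\in\cA_{\rm BMO}^n$ is a \emph{Nash equilibrium} if no agent $i$ can decrease $\E[e^{-R_T^i}]$ by replacing $\pi^i$ with another element of $\cA_{\rm BMO}$. With $\cA$ in place of $\cA_{\rm BMO}$, we speak of an \emph{unrestricted equilibrium}. A profile $\pi\in\cA^n$ is a \emph{class (D) equilibrium} if every $e^{-R^i}$ is of class (D) and no agent $i$ gains from a deviation in $\cA$ after which $e^{-R^i}$ is still of class (D).
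\end{definition}

\subsection{Solution}
For $z=(z^1,\dots,z^n)\in(\R^m)^n$ and fixed $(t,x)$, consider the one-shot game with actions $\pi^i\in\R^d$ and payoffs
\[
H^i(\pi,z^i)=b^i(\pi)-\tfrac12|u^i(\pi)+z^i|^2 .
\]
We call its pure Nash equilibria \emph{static equilibria for $z$}. With a view to Section \ref{sec:crra}, we point out that Lemmas \ref{lem:nec} and \ref{lem:ver} use only the following property.

\medskip\noindent
\textbf{(P1)} As functions of $\pi$, $u^i$ is linear and $b^i$ is a polynomial of degree at most two. Their coefficients are bounded Borel functions of $(t,x)$. If agent $i$ \emph{imitates}, meaning $\pi^i=\frac{\theta_i}n\sum_{j\ne i}\pi^j$, then $u^i=0$ and $b^i\ge0$.
\medskip

The two lemmas are a version of the martingale optimality principle, compare \cite{HIM,FR,FZ}.

\begin{lemma}\label{lem:nec}
Let $\pi$ be an equilibrium of any of the three kinds, and let $y_t^i=-\log\E_t[e^{-(R_T^i-R_t^i)}]$. Then $0\le y^i<\infty$, $y_T^i=0$ and
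\begin{equation}\label{eq:y}
\dx y^i=-H^i(\pi,z^i)\dx t+z^i\cdot\dx W+\dx O^i,\qquad O^i=-\log\cE(N^i),
\end{equation}
for a process $z^i$ and a local martingale $N^i$ with $[N^i,W]=0$. Moreover, $\pi_t$ is a static equilibrium for $z_t$, $\dx t\otimes\PP$-a.e.
\end{lemma}

\begin{proof}
Switching to imitation at time $t$ on an event in $\mathcal F_t$ is allowed in all three classes. Imitating from the start shows $\E[e^{-R_T^i}]\le1$. Switching on $\{y_t^i<0\}$ would be profitable unless this event is null, so $y^i\ge0$.

Let $M_t^i=\E_t[e^{-R_T^i}]>0$. The Kunita--Watanabe decomposition of its stochastic logarithm with respect to $W$ gives $M^i=M^i_0\,\cE(-\int\beta^i\cdot\dx W)\,\cE(N^i)$. Since $y^i=-R^i-\log M^i$, we obtain \eqref{eq:y} with $z^i=\beta^i-u^i$.

Under the measure $\QQ^i$ with density proportional to $M_T^i$, the process $W^i=W+\int\beta^i\dx t$ is a Brownian motion. Let $\pi'$ differ from $\pi$ only in component $i$, and put $h=u^i(\pi')-u^i(\pi)$. Then
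\begin{equation}\label{eq:dev}
e^{-(R_T^i(\pi')-R_T^i(\pi))}=\cE\Big(-\int h\cdot\dx W^i\Big)_T\exp\Big(-\int_0^T\big(H^i(\pi',z^i)-H^i(\pi,z^i)\big)\dx t\Big).
\end{equation}
Suppose that $\pi^i$ fails to maximize $H^i$ on a set of positive measure. Then there are a rational vector $v$ and a progressive set $S$ of positive measure on which $\pi$ is bounded and adding $v$ to $\pi^i$ strictly increases $H^i$. Add $v$ on $S$ until $|\int h\cdot\dx W|$ reaches a fixed level, chosen so high that the deviation is not null. This changes $\pi^i$ and $R^i$ by bounded processes, so it is allowed in all three classes. As $h$ is bounded, \eqref{eq:dev} has $\QQ^i$-expectation less than one. Hence the deviation is profitable, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ver}
Let $\pi\in\cA^n$, and let $Y$ be bounded below with $Y_T=0$ and $\dx Y^i=-H^i(\pi,Z^i)\dx t+Z^i\cdot\dx W$. Assume that $\pi_t$ is a static equilibrium for $Z_t$. If $\pi$ and $Z$ are bounded, then $\pi$ is a Nash equilibrium. If all $e^{-R^i(\pi)}$ are of class (D), then $\pi$ is a class (D) equilibrium. In both cases $\E[e^{-R_T^i(\pi)}]=\E[e^{-Y_0^i}]$.
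\end{lemma}

\begin{proof}
For a deviation $\pi'$ of agent $i$,
\[
e^{-R_t^i(\pi')-Y_t^i}=e^{-Y_0^i}\,\cE\Big(-\int(u^i(\pi')+Z^i)\cdot\dx W\Big)_t\exp\Big(\int_0^t\big(H^i(\pi,Z^i)-H^i(\pi',Z^i)\big)\dx s\Big).
\]
The last factor is nondecreasing, and it equals one for $\pi'=\pi$. The stochastic exponential of a continuous BMO martingale is a martingale \cite[Theorem 2.3]{Ka}, which settles the first case. In the second case, the left side is a local submartingale of class (D), hence a submartingale, and it is a martingale for $\pi'=\pi$.
\end{proof}

Next we solve the static game. Let $a_{\max}=1/(2\max_i\delta_i)$ and
\[
\psi(a)=\sum_j\frac{\rho_j\delta_ja}{1-\delta_ja},\qquad a\le a_{\max}.
\]
This function is strictly increasing with $\psi(0)=0$ and $\psi(a_{\max})>1$. Let $a_0\in(0,a_{\max})$ solve $\psi(a_0)=1$. In the constant model, $n\sigma^2a_0$ and $n\sigma^2a_{\max}$ are the numbers $\alpha_0$ and $\alpha_{\max}$ of \cite{BG}. Our condition on the impact is the following.

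\medskip\noindent
\textbf{(A)} There is $\varepsilon>0$ such that, for all $(t,x)$, every eigenvalue $a$ of $A(t,x)$ satisfies $a\le a_{\max}$ and $|a-a_0|\ge\varepsilon$.

\begin{lemma}\label{lem:static}
Condition {\rm(A)} implies the following property.

\smallskip\noindent
{\rm\textbf{(P2)}} For every $(t,x,z)$ there is exactly one static equilibrium $\hat\pi(t,x,z)$. It is affine in $z$ with bounded Borel coefficients. There are constants $\ell_i>0$ with sum one such that $f^i(t,x,z):=H^i(\hat\pi(t,x,z),z^i)$ satisfies
\[
\sum_i\ell_if^i(t,x,z)\le C\Big(1+\Big|\sum_i\ell_iz^i\Big|^2\Big).
\]
\end{lemma}

\begin{proof}
If agent $i$ changes $u^i$ by a vector $h$ in the range of $\Pi$, then $\lambda$ changes by $\delta_iAh$, and $H^i$ changes by
\begin{equation}\label{eq:incr}
h\cdot(\lambda+\delta_iAu^i-u^i-z^i)-h\cdot(\tfrac12I-\delta_iA)h .
\end{equation}
This is concave in $h$ by (A). Hence the static equilibria are the solutions of
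\begin{equation}\label{eq:foc}
u^i+\Pi z^i=\lambda+\delta_iAu^i,\qquad i=1,\dots,n .
\end{equation}
Solving for $u^i$ and inserting the result into the definition of $\lambda$, we find the unique solution
\begin{equation}\label{eq:sol}
\begin{split}
u^i&=(I-\delta_iA)^{-1}(\lambda-\Pi z^i),\\
\lambda&=(I-\psi(A))^{-1}\Big(\lambda_0-\sum_j\rho_j\delta_jA(I-\delta_jA)^{-1}z^j\Big).
\end{split}
\end{equation}
All inverses are uniformly bounded by (A). Now let
\[
\ell_i=\frac{\rho_i\delta_ia_0}{1-\delta_ia_0},\qquad u^\ell=\sum_i\ell_iu^i,\qquad z^\ell=\sum_i\ell_iz^i .
\]
Then $\sum_i\ell_i=\psi(a_0)=1$ and $(\rho_i+\ell_i)\delta_i=\ell_i/a_0$. Averaging \eqref{eq:foc} with these weights gives $u^\ell+\Pi z^\ell=\lambda_0+A\sum_i(\rho_i+\ell_i)\delta_iu^i$, that is,
\begin{equation}\label{eq:key}
(I-A/a_0)\,u^\ell=\lambda_0-\Pi z^\ell .
\end{equation}
Thus $|u^\ell|\le C(1+|z^\ell|)$. Summing \eqref{eq:foc} with the weights $\rho_i$ instead gives
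\[
\Big(1+\sum_i\rho_i\Big)\lambda=\lambda_0+\sum_i\rho_i\Pi(u^i+z^i),
\]
so $|\lambda|\le C(1+\sum_i|u^i+z^i|)$. By Young's inequality,
\[
\sum_i\ell_if^i=u^\ell\cdot\lambda-\frac12\sum_i\ell_i|u^i+z^i|^2\le C(1+|u^\ell|^2)\le C(1+|z^\ell|^2).\qedhere
\]
\end{proof}

We record some consequences of (P1) and (P2). The function $f$ is a quadratic polynomial in $z$ with bounded coefficients. Comparison with imitation gives $f^i\ge-\frac12|z^i|^2$. Define $e_0(y)=\sum_i\ell_iy^i$ and $e_i(y)=-y^i$ for $i=1,\dots,n$, and likewise $e_j(z)\in\R^m$. Then there is $c\ge1$ with
\begin{equation}\label{eq:ab}
e_j(f(t,x,z))\le\frac c2\big(1+|e_j(z)|^2\big),\qquad j=0,\dots,n .
\end{equation}
Since $e_0+\sum_i\ell_ie_i=0$, we also have
\begin{equation}\label{eq:span}
|y|\le C\max_{0\le j\le n}e_j(y),\qquad y\in\R^n .
\end{equation}
These two inequalities are the a priori boundedness condition of \cite{XZ}. Because we have neither a triangular generator nor an elliptic factor, we prove the existence result that we need directly. Step 2 follows \cite{XZ}. Step 3 adapts an idea from elliptic regularity theory, namely to derive continuity for a system from scalar subsolutions, compare \cite{Ca}.

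\begin{lemma}\label{lem:ex}
Under {\rm(P1)} and {\rm(P2)}, the system
\begin{equation}\label{eq:bsde}
Y_t^i=\int_t^Tf^i(s,F_s,Z_s)\dx s-\int_t^TZ_s^i\cdot\dx W_s,\qquad i=1,\dots,n,
\end{equation}
has a solution for which $Y_t$ and $Z_t$ are bounded Borel functions of $(t,F_t)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Truncation.} For $N\in\mathbb N$, let $f_N=\min\{1,(N+1-|z|)^+\}f$. This function is bounded and Lipschitz in $z$. It satisfies \eqref{eq:ab} and $|f_N|\le C(1+|z|^2)$. For a bounded Borel function $\zeta(t,x)$ put $g_s=f_N(s,\cdot,\zeta(s,\cdot))$, and map $\zeta$ to $\int_t^TD_{t,s}g_s(x)\dx s$. Since $|D_{t,s}h|\le\sqrt{K/(s-t)}\sup|h|$, this map is a contraction in the norm $\sup e^{\omega t}|\zeta(t,x)|$ for large $\omega$. Take its fixed point and let $v_t=\int_t^TP_{t,s}g_s\,\dx s$. By \eqref{eq:F} and the stochastic Fubini theorem, $Y_t=v_t(F_t)$ and $Z_t=\zeta(t,F_t)$ solve \eqref{eq:bsde} with $f_N$ in place of $f$.

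It suffices to bound $G=\operatorname{ess\,sup}|Z|$ independently of $N$, since the truncation is then inactive for large $N$. No constant below depends on $N$.

\emph{Step 2: A bound for $Y$.} By \eqref{eq:ab} and It\^o's formula, the bounded processes
\begin{equation}\label{eq:w}
w_t^j=\exp\big(c\,e_j(Y_t)+c^2t/2\big),\qquad j=0,\dots,n,
\end{equation}
are submartingales. Hence $e_j(Y_t)\le c(T-t)/2$, and \eqref{eq:span} gives $|Y_t|\le C(T-t)$.

\emph{Step 3: Uniform continuity.} We claim that for every $\eta>0$ there is $r_0>0$ with
\begin{equation}\label{eq:mod}
\E_t|Y_s-Y_t|^2\le\eta\qquad\text{whenever }0\le s-t\le r_0 .
\end{equation}
Fix $t<T$, $q\in(0,\frac12)$ and $J\in\mathbb N$. Put $s_p=t+q^p(T-t)$, $\bar Y_p=\E_t[Y_{s_p}]$ and $\omega_p=\E_t|Y_{s_p}-\bar Y_p|$. For $1\le p\le J$ and $1\le i\le n$, consider the martingale $U_r=\E_r[w^i_{s_{p-1}}]$. Since $w^i_{s_{p-1}}$ is a function of $F_{s_{p-1}}$ bounded by $C$, condition (F) yields
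\[
\E_t|U_{s_p}-U_t|^2\le C\int_t^{s_p}\frac{\dx r}{s_{p-1}-r}\le Cq .
\]
Together with $U_{s_p}\ge w^i_{s_p}$, this gives
\[
\E_t|w^i_{s_p}-U_t|\le C\sqrt q+\E_t[w^i_{s_{p-1}}-w^i_{s_p}] .
\]
Both $w^i$ and $U$ are bounded away from zero, and $U_t$ is $\mathcal F_t$-measurable. Taking logarithms, we see that $\E_t|Y^i_{s_p}-\bar Y^i_p|$ is at most $C$ times the right side. The sum over $p$ telescopes, so
\begin{equation}\label{eq:tele}
\sum_{p=1}^J\omega_p\le C(1+J\sqrt q).
\end{equation}
Now let $t\le s\le s_J$ and $1\le p\le J$. The submartingale property gives
\[
e^{c\,e_j(Y_s-\bar Y_p)}\le e^{Cq}\,\E_s\big[e^{c\,e_j(Y_{s_p}-\bar Y_p)}\big]\le e^{Cq}\big(1+C\,\E_s|Y_{s_p}-\bar Y_p|\big).
\]
By \eqref{eq:span}, $\E_t|Y_s-\bar Y_p|\le C(q+\omega_p)$. We use this at the times $s$ and $t$ and average over $p$. By \eqref{eq:tele},
\[
\E_t|Y_s-Y_t|\le C(\sqrt q+1/J).
\]
If $T-t\ge q$, this covers all $s\le t+q^{J+1}$. If $T-t<q$, the same bound follows from Step 2. As $Y$ is bounded, \eqref{eq:mod} follows.

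\emph{Step 4: A bound for $Z$.} Fix $s$. Applying \eqref{eq:F} to the martingale $\E_t[v_s(F_s)+\int_0^sg_r(F_r)\dx r]$, we get
\[
Z_t=D_{t,s}v_s(F_t)+\int_t^sD_{t,r}g_r(F_t)\dx r\qquad\text{a.e.\ on }[0,s)\times\Omega .
\]
Since $\Lambda$ is centered, the first term is at most $(K\,\E_t|Y_s-Y_t|^2/(s-t))^{1/2}$ in norm. Assume $G\ge1$ and let $r\le r_0$. If $T-t>r$, choose a rational $s\in[t+r/2,t+r]$. Otherwise choose $s=T$, for which the first term vanishes. We obtain
\[
G\le C_1\big(\sqrt{\eta/r}+\sqrt r\,G^2\big),
\]
where $C_1$ does not depend on $\eta$ or $r$. Fix $\eta=(4C_1)^{-4}$. If $r=(4C_1G)^{-2}$ were at most $r_0$, we would get $G\le G/2$. Therefore $G\le\max\{1,1/(4C_1\sqrt{r_0})\}$.
\end{proof}

From now on $(Y,Z)$ denotes this solution, and $\pi_t^*=\hat\pi(t,F_t,Z_t)$.

\begin{lemma}\label{lem:uni}
Assume {\rm(P1)} and {\rm(P2)}. If $\pi$ is an equilibrium of any of the three kinds and the process $y$ of Lemma \ref{lem:nec} is bounded, then $\pi=\pi^*$.
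\end{lemma}

\begin{proof}
By Lemma \ref{lem:nec}, $\pi=\hat\pi(z)$ and $\dx y=-f(z)\dx t+z\,\dx W+\dx O$. The jumps $\Delta O=\Delta y$ are bounded, and $O^i=-N^i+I^i$ with the nondecreasing process
\[
I^i=\tfrac12\langle N^{i,c}\rangle+\sum\big(e^{-\Delta O^i}-1+\Delta O^i\big),\qquad \dx I^i\le C\,\dx[O^i].
\]
Form the processes \eqref{eq:w} with $y$ in place of $Y$. Each is the product of $\exp(c\,e_j(y-O)+c^2t/2)$ and $\exp(c\,e_j(O))$. The first factor is a local submartingale by \eqref{eq:ab}. So is the second: it equals $\cE(N^j)^c$ for $j\ge1$, and for $j=0$ it is a convex increasing function of a local submartingale. The factors are positive and have zero covariation. Hence their bounded product is a submartingale.

Suppose that $y_s=Y_s$, as is the case for $s=T$. Since $Y$ has bounded drift and volatility, we have for $t\in[(s-r)^+,s]$
\[
e^{c\,e_j(y_t-Y_t)}\le e^{c^2r/2}\,\E_t\big[e^{c\,e_j(Y_s-Y_t)}\big]\le e^{Cr}.
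\]
By \eqref{eq:span}, $\xi=y-Y$ satisfies $|\xi|\le Cr$ on this interval. Up to a local martingale,
\[
\dx|\xi|^2=\big(|z-Z|^2-2\xi\cdot(f(z)-f(Z))\big)\dx t+\sum_i\big(\dx[O^i]+2\xi^i_-\dx I^i\big).
\]
Here $|f(z)-f(Z)|\le C(|z-Z|+|z-Z|^2)$, because $Z$ is bounded. For small $r$, independent of $s$, the right side is therefore at least $-C|\xi|^2\dx t$. Thus $e^{Ct}|\xi_t|^2$ is a nonnegative submartingale on $[(s-r)^+,s]$ which vanishes at $s$, so it vanishes on the whole interval. After finitely many steps we have $y=Y$. Taking covariations with $W$ gives $z=Z$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under {\rm(A)}, the CARA game has exactly one Nash equilibrium in $\cA_{\rm BMO}^n$. It is a bounded function of $(t,F_t)$ and is given by \eqref{eq:back} and \eqref{eq:sol} with $z=Z_t$, where $(Y,Z)$ is the solution of \eqref{eq:bsde} from Lemma \ref{lem:ex}.
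\end{theorem}

\begin{proof}
Property (P2) holds by Lemma \ref{lem:static}. By Lemmas \ref{lem:ex} and \ref{lem:ver}, $\pi^*$ is a Nash equilibrium. For any Nash equilibrium $\pi$, Lemma \ref{lem:nec} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
0\le y_t^i\le\E_t[R_T^i-R_t^i]\le C\,\E_t\int_t^T(1+|\pi_s|^2)\dx s .
\end{equation}
So $y$ is bounded, and $\pi=\pi^*$ by Lemma \ref{lem:uni}.
\end{proof}

\begin{remark}
For deterministic coefficients, $Z=0$. In the constant model, \eqref{eq:foc} is then the linear system solved in \cite[Theorem 3.3]{BG}, and (A) means $\alpha\le\alpha_{\max}$ and $\alpha\ne\alpha_0$. Hence the constant equilibrium of \cite{BG} is the only Nash equilibrium, whatever additional information the filtration contains. The boundary value $\alpha_{\max}$, which is excluded in \cite{BG}, is covered as well.
\end{remark}

\subsection{The excluded values of the parameter $\alpha$}
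At $\alpha_0$, the identity \eqref{eq:key} no longer controls $u^\ell$. Instead it prescribes the average $z^\ell$. This rules out constant equilibria, for which $z=0$. Ruling out all others requires a separate argument.

\begin{theorem}\label{thm:crit}
The following statements hold for all three kinds of equilibria.
\begin{itemize}
\item[a)] If $A(t,F_t)$ has an eigenvalue larger than $a_{\max}$ on a set of positive $\dx t\otimes\PP$-measure, there is no equilibrium.
\item[b)] In the constant model with $\alpha=\alpha_0$, no equilibrium consists of bounded strategies.
\item[c)] In the constant model with $\alpha=\alpha_0$ and the augmented filtration of $W$, there is no equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\pi$ is an equilibrium, and take $y,z$ from Lemma \ref{lem:nec}.

a) On the set in question, \eqref{eq:incr} is unbounded above for the agent with the largest $\delta_i$. So no static equilibrium exists there, contrary to Lemma \ref{lem:nec}.

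In b) and c), \eqref{eq:foc} and \eqref{eq:key} still hold. Together with \eqref{eq:incr} for $h=-u^i$, they give
\begin{equation}\label{eq:crit}
\sum_i\ell_iz^i=\lambda_0>0,\qquad H^i=(\tfrac12-\delta_ia_0)(u^i)^2-\tfrac12(z^i)^2,\qquad u^i=\frac{\lambda-z^i}{1-\delta_ia_0}.
\end{equation}

b) If $\pi$ is bounded, \eqref{eq:jensen} gives $0\le y_t^i\le C(T-t)$. By \eqref{eq:y} and \eqref{eq:crit}, $e^{-y^i}$ has the bounded drift rate $e^{-y^i}(\frac12-\delta_ia_0)(u^i)^2$. So its martingale part moves by at most $C(T-t)$ on $[t,T]$. Its integrand with respect to $W$ is $-e^{-y^i}z^i$, and thus $\E\int_t^T(z^i)^2\dx s\le C(T-t)^2$. For $t$ close to $T$ this contradicts $\sum_i\ell_iz^i=\lambda_0$.

c) Now $O=0$ and $y$ is continuous. We show that the numbers $y^i$, suitably scaled, have to merge as $t\to T$, and that they cannot do so while $\sum_i\ell_iz^i=\lambda_0$. Put
\[
\kappa_i=\frac{1-2\delta_ia_0}{(1-\delta_ia_0)^2}\in(0,1),\qquad\gamma_i=\kappa_i(1-\kappa_i),\qquad p_i=\frac{\ell_i\kappa_i}{\sum_j\ell_j\kappa_j},\qquad\zeta_i=\frac{z^i}{\kappa_i}.
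\]
By \eqref{eq:crit}, $\lambda_1:=\sum_ip_i\zeta_i$ is a positive constant, and
\[
H^i/\kappa_i=\tfrac12\lambda^2-\kappa_i\lambda\zeta_i-\tfrac12\gamma_i\zeta_i^2\ge-\tfrac12\zeta_i^2 .
\]
Let $\phi(s)=s-1-\log s$ and $q_i(s)=(L-\gamma_i)s+\gamma_i$, where $L\ge1$ is so large that
\begin{equation}\label{eq:L}
(s-1)^2\le\tfrac14\phi(s)q_i(s)\qquad\text{for all }s>0\text{ and all }i .
\end{equation}
Such an $L$ exists. Indeed, \eqref{eq:L} holds on some interval $(0,s_0]$ for every $L\ge1$, because $\phi(0+)=\infty$, and $(s-1)^2/(s\phi(s))$ is bounded on $[s_0,\infty)$. Define
\[
V=\exp\Big(-L\sum_ip_i\frac{y^i}{\kappa_i}\Big),\qquad s_i=\frac{e^{-Ly^i/\kappa_i}}V,\qquad\Phi=\sum_ip_ie^{-Ly^i/\kappa_i}-V=V\sum_ip_i\phi(s_i).
\]
The last equality uses $\sum_ip_i\log s_i=0$. Since $y\ge0$, both $V$ and $\Phi$ lie in $[0,1]$. Moreover, $V_T=1$ and $\Phi_T=0$.

Let $\nu$ be deterministic and locally bounded on $[0,T)$. For $t_1<T$, let $\PP^\nu$ be the equivalent measure on $\mathcal F_{t_1}$ under which $W+\int\nu\,\dx t$ is a Brownian motion. By It\^o's formula, the drift rate of $\Phi$ under $\PP^\nu$ is
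\[
LV\sum_ip_i\Big(\tfrac12\phi(s_i)\lambda^2+(s_i-1)(\nu-\kappa_i\lambda)\zeta_i+\tfrac12q_i(s_i)\zeta_i^2\Big)-\tfrac12L^2\lambda_1^2V .
\]
By \eqref{eq:L}, the mixed term is at most $\frac12\phi(s_i)(\nu^2+\lambda^2)+\frac14q_i(s_i)\zeta_i^2$ in absolute value. Hence
\[
\operatorname{drift}(\Phi)\ge\frac L4V\sum_ip_i\gamma_i\zeta_i^2-\frac L2\nu^2\Phi-C,\qquad
\operatorname{drift}(V)\ge LV\Big(\nu\lambda_1-\frac12\sum_ip_i\zeta_i^2\Big).
\]
The choice $\nu=0$ shows that $\Phi_t+Ct$ is a $\PP$-submartingale, so $\Phi_t\le C(T-t)$. Consequently $U=V+2\Phi/\min_i\gamma_i$ satisfies
\[
\operatorname{drift}(U)\ge LV\nu\lambda_1-C\nu^2(T-t)-C .
\]
Take $\nu_t=\eta/(T-t)$ with a small $\eta>0$. Then there are $c_0>0$ and $t_0<T$ with the following properties. For $t\ge t_0$ we have $U\le V+\frac18$, and $\operatorname{drift}(U)\ge c_0/(T-t)$ whenever $V\ge\frac14$. In addition, the event $B=\{V_{t_0}>\frac34\}$ has positive probability.

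Let $\tau$ be the first time after $t_0$ at which $V\le\frac14$. Fix $t_1\in(t_0,T)$ and put $\QQ=\PP^\nu(\,\cdot\,|B)$. The process $U$ stopped at $\tau$ is a bounded $\QQ$-submartingale on $[t_0,t_1]$. Therefore $\frac34\le\E^\QQ[U_{t_1\wedge\tau}]\le\frac38+\QQ(\tau>t_1)$, which gives $\QQ(\tau>t_1)\ge\frac38$. It follows that
\[
\frac98\ge\E^\QQ[U_{t_1\wedge\tau}]\ge\frac38\int_{t_0}^{t_1}\frac{c_0}{T-t}\dx t .
\]
This is false for $t_1$ close to $T$.
\end{proof}

\section{Equilibria under CARA utility in larger classes of strategies}\label{sec:large}

We now ask when the BMO condition can be dropped. Define
\[
a_1=\Big(2\sum_j\rho_j\delta_j\Big)^{-1},
\]
and $\alpha_1=n\sigma^2a_1$ in the constant model. Since $\delta_ja_1<\frac12$, we have $\psi(a_1)<2a_1\sum_j\rho_j\delta_j=1$. Hence $0<a_1<a_0$, and (A) holds in both parts of the next theorem.

\begin{theorem}\label{thm:large}
\begin{itemize}
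\item[a)] If the eigenvalues of $A$ are at most $a_1-\varepsilon$ for some $\varepsilon>0$, then $\pi^*$ is the unique class (D) equilibrium.
\item[b)] If $\alpha$ is uniformly negative definite, then $\pi^*$ is the unique unrestricted equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\pi$ be an equilibrium of the respective kind. Denote by $\tilde u,\tilde R,\tilde y$ the averages of $u^j,R^j,y^j$ with the weights $2a_1\rho_j\delta_j$. Then
\[
\dx\tilde R=\tilde b\,\dx t+\tilde u\cdot\dx W,\qquad\tilde b=\tilde u\cdot\lambda_0+\frac{\tilde u\cdot A\tilde u}{2a_1},
\]
and H\"older's inequality gives $e^{-\tilde y_t}\ge\E_t[e^{-(\tilde R_T-\tilde R_t)}]$. If the right side is bounded away from zero, then $y\ge0$ is bounded, and $\pi=\pi^*$ by Lemma \ref{lem:uni}.

a) Here $\tilde b\le C+\frac12|\tilde u|^2$, so $e^{Ct-\tilde R_t}$ is a local submartingale. It is dominated by $e^{CT}\sum_je^{-R^j}$ and is thus a submartingale. This gives the required lower bound. The bounded profile $\pi^*$ is a class (D) equilibrium by Lemma \ref{lem:ver}.

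b) For a continuous local martingale $M$ and $\kappa>0$, we have $e^{-M+\kappa\langle M\rangle}=\cE(2\kappa M)^{-1/(2\kappa)}$. As $\cE(2\kappa M)$ is a supermartingale, Jensen's inequality yields
\begin{equation}\label{eq:neg}
\E_t\big[e^{-(M_T-M_t)+\kappa(\langle M\rangle_T-\langle M\rangle_t)}\big]\ge1 .
\end{equation}
By assumption, $h\cdot Ah\le-\varepsilon|h|^2$ on the range of $\Pi$ for some $\varepsilon>0$. So $\tilde b\le C-\kappa|\tilde u|^2$ for some $\kappa>0$, and \eqref{eq:neg} with $M=\int\tilde u\cdot\dx W$ gives the lower bound.

It remains to test $\pi^*$ against a deviation $\pi'$ of agent $i$ in $\cA$. We use $\QQ^i$, $W^i$ and $h$ from the proof of Lemma \ref{lem:nec}, applied to the Nash equilibrium $\pi^*$, and put $M=\int h\cdot\dx W^i$. By \eqref{eq:dev}, \eqref{eq:incr} and \eqref{eq:foc},
\[
R_T^i(\pi')-R_T^i(\pi^*)=M_T+\delta_i\int_0^Th\cdot Ah\,\dx t\le M_T-\delta_i\varepsilon\langle M\rangle_T .
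\]
By \eqref{eq:neg} under $\QQ^i$, the deviation is not profitable.
\end{proof}

In general, neither threshold can be raised. Both constructions below use the continuous-time doubling strategy, compare \cite{HP}.

\begin{proposition}\label{prop:sharp}
Consider the constant model.
\begin{itemize}
\item[a)] For $\alpha\ge0$ there is no unrestricted equilibrium.
\item[b)] If $\delta_1=\dots=\delta_n$ and $\alpha_1<\alpha<\alpha_0$, there is a continuum of class (D) equilibria, each of which all agents strictly prefer to $\pi^*$.
\end{itemize}
\end{proposition}

\begin{proof}
a) Fix the strategies of the agents $j\ne i$, and let $\lambda'$ be the value of $\lambda$ when agent $i$ imitates. Then $\lambda=\lambda'+\delta_iAu^i$, so $R^i\ge\int u^i(\dx W+\lambda'\dx t)$. On $\{\int_0^T|\lambda'|^2\dx t<N\}$, the process $W+\int\lambda'\dx t$ agrees with a Brownian motion under an equivalent measure. These events exhaust $\Omega$ up to a null set. So for $u_t^i=(T-t)^{-1/2}$, the process $R^i$ a.s.\ reaches any given positive level before $T$. By imitating from then on, agent $i$ makes $\E[e^{-R_T^i}]$ arbitrarily small. She therefore has no best response.

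b) Let $\beta=A/(2a_1)>\frac12$ and $\vartheta=A/a_0\in(0,1)$. Consider profiles with $u^1=\dots=u^n=u$, so that $\lambda=\lambda_0+\beta u$. Since $1/a_0=\delta_1(1+\sum_j\rho_j)$, condition \eqref{eq:foc} reads $z^i=\lambda_0-(1-\vartheta)u$. Write $u=\lambda_0/(1-\vartheta)+h$. Then $z^i=-(1-\vartheta)h$ and
\[
H^i=u(\lambda_0+\beta u)-\tfrac12(\lambda_0+\vartheta u)^2=c_0+c_1h+c_2h^2,\qquad c_2=\beta-\vartheta^2/2>0,
\]
with constants $c_0,c_1$. For $\xi_0>0$ let
\[
\dx\xi=-(c_1h+c_2h^2)\dx t-(1-\vartheta)h\,\dx W,
\]
where $h_t=(T-t)^{-1/2}$ until $\xi$ hits zero, and $h=0$ afterwards. Under an equivalent measure, $W_t+c_1t/(1-\vartheta)$ is a Brownian motion. Under that measure, $\xi$ is a Brownian motion with negative drift, run with a clock that explodes at $T$. So $\xi$ hits zero before $T$, and the profile belongs to $\cA^n$.

For $1<p<2\beta$, the drift rate of $e^{-pR^i}$ is $e^{-pR^i}(-p\lambda_0u-p\beta u^2+p^2u^2/2)\le Ce^{-pR^i}$. Hence $\E[e^{-pR_\tau^i}]\le e^{CT}$ for all stopping times $\tau$, and $e^{-R^i}$ is of class (D). Lemma \ref{lem:ver} applies with $Y_t^i=c_0(T-t)+\xi_t$. We obtain a class (D) equilibrium with $\E[e^{-R_T^i}]=e^{-c_0T-\xi_0}$, whereas $\pi^*$ yields $e^{-c_0T}$.
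\end{proof}

\section{Equilibria under CRRA utility}\label{sec:crra}

Now $\pi^i$ denotes fractions of wealth, so that $\dx X^i=X^i\pi^i\cdot((\mu+\alpha\bar\pi)\dx t+\sigma\dx W)$ with $X_0^i>0$. We assume that every agent has relative risk aversion $1/\delta_i>1$ and put $g_i=1/\delta_i-1$. As in \cite[Section 5]{BG}, agent $i$ maximizes
\[
\E\Big[-\frac1{g_i}\Big(X_T^i\prod_{j\ne i}(X_T^j)^{-\theta_i/n}\Big)^{-g_i}\Big].
\]

\begin{theorem}
Let $\Gamma=\sum_i\rho_i/g_i$. Assume that, for some $\varepsilon\in(0,1)$, all eigenvalues of $A$ are at most $\frac1{2\Gamma}+\frac{1-\varepsilon}{2n}$. Then the CRRA game has exactly one Nash equilibrium in $\cA_{\rm BMO}^n$. It is a bounded function of $(t,F_t)$, and it is constant if the coefficients are constant.
\end{theorem}

\begin{proof}
Put $p^i=\sigma^\top\pi^i$ and $S=\sum_ip^i$, so that $\lambda=\lambda_0+AS$. By It\^o's formula, agent $i$ minimizes $\E[e^{-R_T^i}]$ with $R^i$ as in \eqref{eq:R} and
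\[
u^i=g_i\Big(p^i-\frac{\theta_i}n\sum_{j\ne i}p^j\Big),\qquad b^i=u^i\cdot\lambda-\frac{g_i}2\Big(|p^i|^2-\frac{\theta_i}n\sum_{j\ne i}|p^j|^2\Big).
\]
Under imitation, $u^i=0$, and $b^i\ge0$ by the Cauchy--Schwarz inequality. So (P1) holds.

The part of $H^i$ which is quadratic in $p^i$ is $g_i\,p^i\cdot(A-\frac{1+g_i}2I)p^i$. It is concave because $1/\Gamma\le g_i$. Hence the static equilibria are the solutions of a square linear system in $\pi$, whose right side is linear in $(\lambda_0,z)$.

Let $\ell_i=\rho_i/(g_i\Gamma)$ and $z^\ell=\sum_i\ell_iz^i$. By \eqref{eq:rho}, $\sum_i\ell_iu^i=S/\Gamma$. Using \eqref{eq:rho} once more, together with Jensen's inequality and $|S|^2\le n\sum_i|p^i|^2$, we get
\begin{equation}\label{eq:crra}
\Gamma\sum_i\ell_iH^i\le S\cdot\lambda-\frac12\sum_i|p^i|^2-\frac\Gamma2\Big|\frac S\Gamma+z^\ell\Big|^2\le S\cdot(\lambda_0-z^\ell)-\frac\varepsilon2\sum_i|p^i|^2 .
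\end{equation}
At a static equilibrium, $H^i\ge-\frac12|z^i|^2$. So \eqref{eq:crra} implies $|\pi|\le C(|\lambda_0|+|z|)$. For $\lambda_0=0$ and $z=0$, this shows that the linear system is regular. The same estimate bounds the coefficients of its solution. Finally, the right side of \eqref{eq:crra} is at most $C(1+|z^\ell|^2)$. Thus (P2) holds, and the proof of Theorem \ref{thm:main} applies. For constant coefficients, $Z=0$.
\end{proof}

\begin{remark}
In the constant model, the condition reads $\alpha<\frac{\sigma^2}2(1+n/\Gamma)$. In this range and for $\delta_i<1$, the constant equilibrium of \cite[Theorem 5.1]{BG} is therefore the only one. In contrast to the CARA case, we do not reach all parameters allowed in \cite{BG}.
\end{remark}

\section{Conclusion}

For CARA investors, the conditions which guarantee a unique constant equilibrium also guarantee, in uniform form, a unique equilibrium among all BMO strategies in factor markets. In the constant model with the Brownian filtration, the game has exactly one such equilibrium for $\alpha\in(-\infty,\alpha_{\max}]\setminus\{\alpha_0\}$ and none otherwise. An unrestricted equilibrium exists if and only if $\alpha<0$, and it is then unique. We have not treated general non-Markovian coefficients, nonlinear impact, the remaining CRRA parameters, or unbounded equilibria at $\alpha_0$ in a filtration larger than that of $W$.

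\end{document}
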